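# Learning under Strong Mixing: Sharp Bounds for Finite Classes, Brackets, and Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong mixing is the weakest of the classical mixing conditions used in learning from dependent data. When the mixing coefficients decay like $k^{-r}$, existing guarantees for a class of $N$ hypotheses require about $N^{1/r}$ samples, exponentially more than for independent data. We show that the true sample complexity is $2^{(1+o(1))\sqrt{2\log_2 N/r}}$. Empirical risk minimization attains this bound, and no learner improves on it, even with noiseless labels and a known input distribution. We then extend the method to infinite classes. For every $r>1$, we prove the parametric rate and a uniform central limit theorem when the bracketing entropy is at most $c\log^2(1/\epsilon)$, and we show that this order of growth is the largest possible. Finally, we show that agnostically learning halfspaces in $\mathbb R^d$ to excess error of order $d^{-1/2}$ takes $2^{\widetilde\Theta(\sqrt d)}$ samples.

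## 1 Introduction

Mixing conditions are the standard means of carrying statistical learning theory from independent samples to time series. Strong mixing, or $\alpha$-mixing (Rosenblatt, 1956), asks only that each event about the past be nearly independent of each event about the distant future. Most generalization bounds assume the more restrictive $\beta$-mixing condition, under which separated blocks of data can be coupled with independent copies (Yu, 1994; Karandikar and Vidyasagar, 2002). Strong mixing offers no such coupling in general. The usual substitute is a tail bound for a single function, followed by a union bound.

This substitute is costly when the coefficients decay like $k^{-r}$. A single empirical mean can then be wrong by a constant with probability of order $n^{-r}$, so a union bound over $N$ hypotheses needs $n\gtrsim N^{1/r}$. Under $\beta$-mixing at the same rate, $\mathrm{polylog}(N)$ samples are enough. The same loss appears in empirical process theory, where the bracketing central limit theorem of Andrews and Pollard (1994) needs $r$ to grow with the number of parameters. This leaves a basic problem open: how many strongly mixing samples does it take to learn a class of $N$ hypotheses?

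We solve this problem, including the constant in the exponent. The answer is far below every power of $N$ and far above every power of $\log N$. The upper bound comes from tracking the *set* of hypotheses whose empirical means are misleading. Two separated stretches of data cannot have much of this set in common, so it shrinks each time the sample doubles. As a result, $n$ samples control roughly
$$\frac{1}{\alpha(n)\,\alpha(n/2)\,\alpha(n/4)\cdots}$$
hypotheses, where the union bound controls only $1/\alpha(n)$. Our results are as follows.

- In Section 3, we prove a bound of this form for arbitrary mixing coefficients (Proposition 3.2). Theorem 1 shows that, for polynomial mixing, learning passes from possible to impossible at $\log_2N=\frac r2\log_2^2n$.
- In Section 4, we show that a maximum over $N$ functions costs only a factor $\exp(O(\sqrt{\log N}))$ (Proposition 4.1). Theorem 2 chains this inequality to obtain a bracketing central limit theorem whose mixing condition, $r>1$, does not depend on the class.
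- In Section 5, we study halfspaces and parities. Theorem 3 shows that both have sample complexity $2^{\widetilde\Theta(\sqrt d)}$, although polynomially many samples suffice under $\beta$-mixing at the same rate.

Section 2 fixes the setting. Appendix A discusses earlier work and the origins of our tools, and the remaining appendices contain the proofs.

## 2 Setting and Notation

All processes are indexed by $\mathbb Z$ and are strictly stationary. We write $P$ for the law of $Z_0$ and $Pf=\mathbb Ef(Z_0)$.

**Definition 2.1.** For $\sigma$-fields $\mathcal A,\mathcal B$, let
$$\alpha(\mathcal A,\mathcal B)=\sup_{E\in\mathcal A,\,F\in\mathcal B}|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|,$$
and let $\rho(\mathcal A,\mathcal B)$ be the supremum of the correlation between nonconstant elements of $L^2(\mathcal A)$ and $L^2(\mathcal B)$. The coefficients $\alpha(k)$ and $\rho(k)$ of a process are these quantities for $\sigma(Z_t:t\le0)$ and $\sigma(Z_t:t\ge k)$. For $A,r>0$, the process is *$(A,r)$-mixing* if $\alpha(k)\le Ak^{-r}$ for all $k\ge1$.

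We use three standard facts (see Bradley, 2005). First, $\alpha\le\rho$. Second, $|\mathrm{Cov}(u,v)|\le4\alpha(\mathcal A,\mathcal B)$ if $u,v\in[-1,1]$ are measurable with respect to $\mathcal A$ and $\mathcal B$, respectively. Third, $\rho$ *tensorizes*: for countably many independent pairs $(\mathcal A_i,\mathcal B_i)$, we have $\rho(\bigvee_i\mathcal A_i,\bigvee_i\mathcal B_i)=\sup_i\rho(\mathcal A_i,\mathcal B_i)$ (Csáki and Fischer, 1963).

For a class $\mathcal F$ of measurable $[0,1]$-valued functions, let
$$\mathbb G_nf=\frac1{\sqrt n}\sum_{t=1}^n\big(f(Z_t)-Pf\big),\qquad \Delta_n(\mathcal F)=\frac1{\sqrt n}\sup_{f\in\mathcal F}|\mathbb G_nf|.$$
In classification, $Z_t=(X_t,Y_t)$ with a binary label $Y_t$. A *learner* is any randomized map from $Z_1,\dots,Z_n$ to a classifier, which need not lie in the hypothesis class $\mathcal H$. The error of $h$ is $P(h(X)\ne Y)$, and excess error is measured against the infimum over $\mathcal H$. Empirical risk minimization (ERM) has excess error at most $2\Delta_n(\mathcal F)$, where $\mathcal F$ is the loss class of $\mathcal H$.

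We let $n^\star(N,\epsilon)$ be the least $n$ such that every class of $N$ classifiers has a learner with expected excess error at most $\epsilon$ on all $(A,r)$-mixing processes.

**Definition 2.2.** An *$\epsilon$-bracket* is a set $\{f:l\le f\le u\}$, where $0\le l\le u\le1$ are measurable and $P(u-l)\le\epsilon$. The bracketing number $N_{[]}(\epsilon)$ of $\mathcal F$ is the least number of $\epsilon$-brackets that cover it.

**Notation.** We write $\log$ for the base-two logarithm and $\ln$ for the natural one. The parameters $A,r$ are fixed, and constants may depend on them. Inequalities, absolute values, minima and positive parts of vectors are taken coordinatewise. Expectations of nonmeasurable suprema are outer expectations.

## 3 Overlaps and Finite Classes

To see where the union bound loses, let $B$ and $B'$ be the sets of hypotheses with misleading empirical means on two separated stretches of data. Suppose that each fixed hypothesis belongs to each set with probability at most $\eta$. Treating hypotheses one at a time gives $\mathbb E|B\cap B'|\le N(\eta^2+\alpha)$, and the term $N\alpha$ remains however many stretches we intersect. It is better to treat the normalized indicator of $B$ as a single unit vector.

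**Lemma 3.1.** *Let $U,V$ be random vectors in $\mathbb R^N$, measurable with respect to $\mathcal A$ and $\mathcal B$ respectively, with $\|U\|_2,\|V\|_2\le R$. Suppose that $\mathbb P(U_i\ne0)\le\eta$ and $\mathbb P(V_i\ne0)\le\eta$ for all $i$. Then*
$$\mathbb E\langle U,V\rangle\le\eta\,\big(\mathbb E\|U\|_2^2\;\mathbb E\|V\|_2^2\big)^{1/2}+8R^2\alpha(\mathcal A,\mathcal B).$$

In the example, the lemma bounds the expectation of $|B\cap B'|/\sqrt{|B||B'|}$ by $\eta+8\alpha$. This is a relative decrease, so it can be applied again at the next scale. Since a hypothesis may mislead on only part of the sample, we run the recursion on $\ell_p$ norms of deviations instead of on cardinalities.

**Proposition 3.2.** *Let $|\mathcal F|=N$ and $\epsilon\in(0,1)$. Let $J\ge1$, $p\ge2$ and $q\ge4J$ be integers with $n\ge2^{J+2}q$. For $1\le j\le J$, put*
$$\delta_j=4e^{-\epsilon^2q/8}+60\,q\,\epsilon^{-1/2}\,\alpha\big(\lfloor n2^{-j-2}/q\rfloor\big),$$
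*and choose any $0\le\lambda_j\le\max\{0,\ln(\epsilon/(J\delta_j))\}$. Then*
$$\mathbb E\Delta_n(\mathcal F)\le2\epsilon+\frac{2J}q+\Big(2^JN\prod_{j=1}^Je^{-\lambda_j+\lambda_j^2/(2p)}\Big)^{1/p}.$$

Both statements are proved in Appendix B. For the converse, tensorization lets us combine any number of independent $\rho$-mixing processes at no cost. It is therefore enough to find one such process with unusually likely long runs.

**Proposition 3.3.** *For every $s>r$ there is a $\{\pm1\}$-valued process $W$ with $\mathbb P(W_0=1)=1/2$, with $\rho(k)\le Ak^{-r}$ for all $k\ge1$, and with*
$$\pi_n:=\mathbb P(W_1=\dots=W_n=1)\ge2^{-(s/2+o(1))\log^2n}.$$

The process records whether each time is covered by a Poisson collection of intervals whose lengths have log-normal tails. The two propositions meet at the same threshold.

**Theorem 1.** *Fix $c>0$ and let $n\to\infty$.*

1. *If $\log N\le(r/2-c)\log^2n$, then $\mathbb E\Delta_n(\mathcal F)\to0$, uniformly over classes of size $N$ and over $(A,r)$-mixing processes.*
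2. *If $\log N\ge(r/2+c)\log^2n$, then every learner has expected error at least $1/2-o(1)$ on some $(A,r)$-mixing process in which $X_t$ is uniform on $\{\pm1\}^N$ and $Y_t$ is a fixed coordinate of $X_t$.*

*Consequently, for every fixed $\epsilon\in(0,1/2)$, as $N\to\infty$,*
$$n^\star(N,\epsilon)=2^{(1+o(1))\sqrt{2\log N/r}}.$$

Appendix C proves Proposition 3.3 and Theorem 1. In the hard instance, many irrelevant features agree with the label throughout the sample, and the learner cannot tell them from the relevant one. That instance satisfies $\rho(k)\le Ak^{-r}$, so the threshold is the same under polynomial $\rho$-mixing.

## 4 Parametric Rates and Bracketing Numbers

Theorem 1 concerns fixed accuracy. To obtain rates of convergence, we need a version of the recursion that is sensitive to variance.

**Proposition 4.1.** *Let $H\in(1/(r+1),1]$, and let $\psi:\mathbb N\to\mathbb R$ be such that $\psi(\ell)/\ell^H$ is nondecreasing and at least $1$. Let $Z$ be $(A,r)$-mixing. Suppose that $g_1,\dots,g_N$ take values in $[-1,1]$, have mean zero, and satisfy $\mathbb E(\sum_{t=1}^\ell g_i(Z_t))^2\le\psi(\ell)^2$ for all $i,\ell$. Then, for some $C=C(A,r,H)$ and all $n$,*
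$$\mathbb E\max_{i\le N}\Big|\sum_{t=1}^ng_i(Z_t)\Big|\le\exp\big(C\sqrt{\log(2N)}\big)\,\psi(n).$$

When $r>1$ we may take $\psi(\ell)=C\sqrt\ell$, so ERM reaches excess error $\epsilon$ with $\epsilon^{-2}\exp(O(\sqrt{\log N}))$ samples. Coordinatewise moment bounds give a factor $N^{1/p}$, with $p$ limited by the mixing rate. Our proof takes a *low* moment of a *high* $\ell_p$ norm, and the mixing rate then constrains only the moment. Chaining extends the result to infinite classes.

**Theorem 2.** *Let $r>1$. There are $b,c,C>0$ such that, for every $(A,r)$-mixing process and every class $\mathcal F$,*
$$\mathbb E\Delta_n(\mathcal F)\le\frac1{\sqrt n}\sum_{j=0}^{\lceil\log n\rceil}2^{-bj}\exp\Big(C\sqrt{\log\big(2N_{[]}(2^{-j})\big)}\Big).$$
*If $\log N_{[]}(\epsilon)\le c\log^2(1/\epsilon)$ for all small $\epsilon$, then $\mathbb E\Delta_n(\mathcal F)=O(n^{-1/2})$, and $\mathbb G_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight Gaussian process.*

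*Conversely, there are an $(A,r)$-mixing process and a countable class with $\log N_{[]}(\epsilon)=O(\log^2(1/\epsilon))$ for which $\sqrt n\,\Delta_n(\mathcal F)$ is not bounded in probability.*

The proofs are in Appendix D. In particular, every class with polynomial bracketing numbers satisfies the uniform central limit theorem as soon as $r>1$, whatever the degree of the polynomial.

## 5 Halfspaces and Parities

The hard instance in Theorem 1 has one feature per hypothesis. One might hope that a structured class on only $d$ features can be learned from polynomially many samples. The following process rules this out.

**Proposition 5.1.** *There is $c>0$ such that, for all large $d$, some $(A,r)$-mixing process $(X_t)$ on $\mathbb F_2^d$ has the following properties. Its marginal is within total variation distance $2^{-c\sqrt d}$ of uniform. For $n\le2^{c\sqrt d}$, an independent draw from the marginal lies in $\mathrm{span}(X_1,\dots,X_n)$ with probability at most $2^{-c\sqrt d}$.*

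Each $X_t$ is uniform subject to random linear constraints, which are replaced on many different time scales. Some constraints last for the whole sample. The data reveal only the spans of the constraints, however, and the short-lived ones prevent the past and the future from identifying a long-lived one in common.

**Theorem 3.** *There are $c,C>0$ such that the following hold for $(A,r)$-mixing data.*

1. *ERM over halfspaces in $\mathbb R^d$ has expected excess error at most $\epsilon\in(0,1)$ whenever*
$$n\ge\epsilon^{-a}\exp\big(C\sqrt{d\log(2d/\epsilon)}\big),$$
*where $a=2$ if $r>1$, and $a=3/r$ otherwise.*
2. *For large $d$ and $n\le2^{c\sqrt d}$, every learner has expected error at least $1/2-2^{-c\sqrt d}$ on some process labelled by a parity on $\{0,1\}^d$. On that process, its expected excess error with respect to halfspaces exceeds $1/(5\sqrt d)$.*

The proofs are in Appendix E. With Theorem 1, this gives sample complexity $2^{\Theta(\sqrt d)}$ for parities at constant accuracy. For halfspaces at accuracy $1/(5\sqrt d)$, the two bounds differ by a factor $O(\sqrt{\log d})$ in the exponent. We do not determine the sample complexity of halfspaces at constant accuracy.

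## A Related Work

**Learning from Mixing Data.** Yu (1994) and Karandikar and Vidyasagar (2002) give uniform convergence rates under $\beta$-mixing, and Hanneke and Yang (2019) allow drifting marginals. Under strong mixing, Modha and Masry (1996), Vidyasagar (2003), and Steinwart and Christmann (2009) combine scalar tail bounds with covers, an approach that works well when the coefficients decay geometrically. For polynomial decay, the best published sample size that we know of for a finite class is of order $N^{1/r}$. It follows from the Fuk–Nagaev inequality in Rio (2017). Adams and Nobel (2010) prove uniform convergence for VC classes under ergodicity alone, where no rate is possible.

**Uniform Central Limit Theorems.** Doukhan, Massart, and Rio (1995) prove a bracketing theorem under $\beta$-mixing with an entropy condition like that of the independent case. Theorem 2 shows that it has no analogue under polynomial strong mixing. Andrews and Pollard (1994) treat strong mixing through moments whose order, and hence the required $r$, grows with the bracketing exponent. Rio (2017) obtains the dimension-free condition $r>1$ for multivariate distribution functions. Theorem 2 extends that condition to all classes with polynomial bracketing numbers.

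**Techniques.** The Hilbert space covariance inequality behind Lemma 3.1 is due to Dehling and Philipp (1982). Passing from $\ell_p$ to $\ell_2$ by raising coordinates to the power $p/2$ is the Mazur map, which Matoušek (1997) used to extrapolate Poincaré inequalities. Recursions over dyadic scales are classical for scalar $\rho$-mixing sums (Ibragimov, 1975; Shao, 1995), and Merlevède, Peligrad, and Rio (2009) use a Cantor-type splitting of time. Appendix C uses the Fock space representation of Poisson functionals (Last and Penrose, 2011). Lemma E.1 bounds a spectral gap by following one vector, in the spirit of Wilson (2004). The correlation between halfspaces and parities is a standard source of agnostic lower bounds (Kalai et al., 2008).

## B Proof of Proposition 3.2

We first prove the overlap lemma, then record two further ingredients.

*Proof of Lemma 3.1.* By Cauchy–Schwarz, $(\mathbb EU_i)^2\le\eta\,\mathbb EU_i^2$, and similarly for $V$. Hence $\langle\mathbb EU,\mathbb EV\rangle$ is at most the first term of the bound.

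To bound the covariance, we may assume by approximation that $U$ and $V$ take finitely many values $u_a$ and $v_b$. Then
$$\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle=\sum_{a,b}c_{ab}\langle u_a,v_b\rangle,\qquad c_{ab}=\mathrm{Cov}(\mathbf 1_{U=u_a},\mathbf 1_{V=v_b}).$$
For all signs $s_a,t_b$, we have $|\sum c_{ab}s_at_b|\le4\alpha(\mathcal A,\mathcal B)$. Grothendieck's inequality states that replacing signs by vectors in the unit ball of a real Hilbert space increases the maximum of such a form by a factor less than $2$. This gives the second term. ∎

**Lemma B.1.** *Let $p\ge2$ be an integer and $\theta\in[0,1]$. Let $x,y\in[0,\infty)^N$ satisfy $\|x\|_p\le u$, $\|y\|_p\le v$ and $\sum_i(x_iy_i)^{p/2}\le(\theta uv)^{p/2}$. Then*
$$\|x+y\|_p\le2^{1/p}\big(\max(u,v)+\theta\min(u,v)\big).$$

*Proof.* For $0\le k\le p/2$, Hölder's inequality gives
$$\sum_ix_i^{p-k}y_i^k=\sum_i(x_i^p)^{1-2k/p}\big((x_iy_i)^{p/2}\big)^{2k/p}\le u^{p-k}(\theta v)^k.$$
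The same holds with $(x,u)$ and $(y,v)$ exchanged. The binomial theorem yields $\|x+y\|_p^p\le(u+\theta v)^p+(v+\theta u)^p$. Both bases are at most $\max(u,v)+\theta\min(u,v)$. ∎

**Lemma B.2** (Bosq, 1998, Theorem 1.3). *If $|g|\le1$ and $Pg=0$, then for every integer $1\le q\le\ell/2$ and every $\epsilon>0$,*
$$\mathbb P\Big(\Big|\frac1\ell\sum_{t=1}^\ell g(Z_t)\Big|>\epsilon\Big)\le4e^{-\epsilon^2q/8}+22(1+4/\epsilon)^{1/2}\,q\,\alpha\big(\lfloor\ell/(2q)\rfloor\big).$$

*Proof of Proposition 3.2.* **Splitting time.** Build a binary tree of intervals of depth $J$, with root $\{1,\dots,n\}$. Put $\ell_0=n$ and $\ell_j=\lfloor(1-1/q)\ell_{j-1}/2\rfloor$. The children $L,R$ of an interval at depth $j-1$ are its first and last $\ell_j$ points. By induction,
$$\ell_j\ge n2^{-j}(1-2/q)^j\ge n2^{-j-1}\ge2q.$$
The two children are separated by at least $\ell_{j-1}/q$ points and at most $2\ell_{j-1}/q$ points.

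For an interval $I$, define $x_I\in[0,1]^{\mathcal F}$ by
$$x_I(f)=\Big(\Big|\frac1{|I|}\sum_{t\in I}f(Z_t)-Pf\Big|-\epsilon\Big)_+.$$
The upper bound on the gap gives $x_I\le(x_L+x_R)/2+2/q$. At depth $j$, let $\eta_j$ be the bound from Lemma B.2 on $\mathbb P(x_I(f)>0)$, and let $\alpha_j$ be the $\alpha$-coefficient between two siblings. Since $22\sqrt5+8<60$, we have $\eta_j+8\alpha_j\le\delta_j$.

**The recursion.** Set $t_J=N^{1/p}$ and $t_{j-1}=2^{1/p}t_j(1+e^{-2\lambda_j/p})/2$. Working up from the leaves, we construct for each $I$ at depth $j$ a vector $y_I$, measurable with respect to the data in $I$, such that
$$0\le y_I\le x_I,\qquad\|y_I\|_p\le t_j.$$
At a leaf, take $y_I=x_I$. If $I$ has children $L,R$ at depth $j$, put
$$\kappa_I=\big\langle(y_L/t_j)^{p/2},\,(y_R/t_j)^{p/2}\big\rangle,$$
with powers taken coordinatewise. Both vectors lie in the Euclidean unit ball, so $\kappa_I\le1$. Each of their coordinates is nonzero with probability at most $\eta_j$, so Lemma 3.1 gives $\mathbb E\kappa_I\le\delta_j$.

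Say that $I$ *fails* if $\kappa_I>e^{-\lambda_j}$. This is impossible if $\lambda_j=0$. Otherwise it has probability at most $\epsilon/J$, by Markov's inequality. If $I$ fails, set $y_I=0$. If not, set $y_I=\min\{x_I,(y_L+y_R)/2\}$. Lemma B.1, with $u=v=t_j$ and $\theta=e^{-2\lambda_j/p}$, shows that $\|y_I\|_p\le t_{j-1}$.

**The accumulated error.** The quantity $e_I=\|x_I-y_I\|_\infty$ vanishes at the leaves and satisfies
$$e_I\le\tfrac12(e_L+e_R)+2/q+\mathbf 1\{I\text{ fails}\}.$$
Its expectation at the root is therefore at most $2J/q+\epsilon$. Also, $\Delta_n(\mathcal F)\le\epsilon+t_0+e_{\mathrm{root}}$. Finally, $(1+e^{-2z})/2=e^{-z}\cosh z\le e^{-z+z^2/2}$, so
$$t_0^p\le2^JN\prod_{j=1}^Je^{-\lambda_j+\lambda_j^2/(2p)}.\qquad∎$$

## C Proof of Theorem 1

### C.1 Proof of Proposition 3.3

For a constant $K\ge e$ to be chosen, define
$$G(x)=c_0\,2^{-(s/2)\log^2(Kx)}\quad(x\ge1),\qquad\mu(\ell)=G(\ell)-G(\ell+1),$$
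where $c_0$ is such that $\sum_{\ell\ge1}G(\ell)=\ln2$. For each interval of $\mathbb Z$ with $\ell$ points, independently place a Poisson number of copies of it, with mean $\mu(\ell)$. Let $W_t=1$ if $t$ is covered, and $W_t=-1$ otherwise.

The number of intervals covering a point is Poisson with mean $\sum_\ell\ell\mu(\ell)=\ln2$, so $\mathbb P(W_0=1)=1/2$. Counting the intervals that start at $1$ and have at least $n$ points gives $\pi_n\ge1-e^{-G(n)}\ge G(n)/2$, as required. It remains to bound $\rho(k)$.

**Reduction to a matrix.** For $a,b\ge1$, let $C_a$ count the intervals that contain $0$ and start at $1-a$. Let $D_b$ count those that contain $k$ and end at $k+b-1$. These counts have means $G(a)$ and $G(b)$. The intervals counted by both have intensity $\mu(a+b+k-1)$.

The past is determined by $C$ and the intervals ending before $0$. The future is determined by $D$ and the intervals starting after $k$. By tensorization, $\rho(k)\le\rho(\sigma(C),\sigma(D))$. We claim that this is at most the $\ell_2$ operator norm of
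$$Q_{ab}=\frac{\mu(a+b+k-1)}{\sqrt{G(a)G(b)}}.$$

We may assume $\|Q\|\le1$. For a finitely supported real sequence $u$, let
$$e_u=\prod_a\big(1+u_a/\sqrt{G(a)}\big)^{C_a}e^{-u_a\sqrt{G(a)}},$$
and define $e'_v$ in the same way from $D$. The Poisson generating function gives
$$\mathbb Ee_u=1,\qquad\mathbb Ee_ue_{u'}=e^{\langle u,u'\rangle},\qquad\mathbb Ee_ue'_v=e^{\langle u,Qv\rangle}.$$
The $e_u$ span a dense subspace of $L^2(\sigma(C))$. Indeed, a square-integrable function of finitely many counts that is orthogonal to every $e_u$ has an identically zero generating function.

Take finite combinations $\Phi=\sum_i\phi_ie_{u_i}$ and $\Psi=\sum_j\chi_je'_{v_j}$. Put $\Phi_m=\sum_i\phi_iu_i^{\otimes m}$ and $\Psi_m=\sum_j\chi_jv_j^{\otimes m}$. Expanding the exponentials gives
$$\mathrm{Var}\,\Phi=\sum_{m\ge1}\frac{\|\Phi_m\|^2}{m!},\qquad\mathrm{Cov}(\Phi,\Psi)=\sum_{m\ge1}\frac{\langle\Phi_m,Q^{\otimes m}\Psi_m\rangle}{m!},$$
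and the analogous formula for $\mathrm{Var}\,\Psi$. Since $\|Q^{\otimes m}\|\le\|Q\|$, Cauchy–Schwarz proves the claim.

**Bounding the matrix.** Because $K\ge e$, the function $\ln G$ is convex and decreasing on $[1,\infty)$. Its derivative is $-s\log(Kx)/x$. With $w=a+b+k-1\ge a+b$, it follows that
$$\mu(w)\le G(w)\frac{s\log(Kw)}w,\qquad\sqrt{G(a)G(b)}\ge G(w/2).$$
Moreover, $G(w)/G(w/2)=2^{s/2}(Kw)^{-s}$. Since $s>r$, we can choose $K$ so large that $Q_{ab}\le\sqrt{2r}\,A\,w^{-r-1}$ for all $a,b,k$. At most $w$ pairs $(a,b)$ give each value $w>k$. Therefore
$$\|Q\|^2\le\sum_{a,b}Q_{ab}^2\le2rA^2\sum_{w>k}w^{-2r-1}\le A^2k^{-2r}.\qquad∎$$

### C.2 Completing the Proof

*Part 1.* Let $L=\ln n$ and apply Proposition 3.2 with
$$\epsilon=1/L,\qquad q=\lceil L^4\rceil,\qquad J=\lfloor\log(n/(4q))\rfloor,\qquad p=\lceil L^{3/2}\rceil.$$
For large $n$, we have $J\delta_j/\epsilon\le L^C(n2^{-j})^{-r}$ for a constant $C$. We may thus take $\lambda_j=(r\ln(n2^{-j})-C\ln L)_+$. Then
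$$\sum_j\lambda_j\ge\frac{rL^2}{2\ln2}-O(L\ln L),\qquad\sum_j\frac{\lambda_j^2}{2p}=O(L^{3/2}).$$
By assumption, $\ln N\le(r/2-c)L^2/\ln2$. The last term in Proposition 3.2 is therefore $e^{-\Omega(\sqrt L)}$, and $\mathbb E\Delta_n(\mathcal F)=O(1/L)$.

*Part 2.* Use Proposition 3.3 with $s=r+c$, so that $N\pi_n\to\infty$. Draw $i^\star$ uniformly from $\{1,\dots,N\}$. Let $W^{i^\star}\equiv1$, and let the other $W^i$ be independent copies of $W$. Let the $Y_t$ be independent uniform signs, and set $X_{t,i}=Y_tW^i_t$. For each value of $i^\star$, tensorization gives $\rho(k)\le Ak^{-r}$. Also, $X_t$ is uniform and $Y_t=X_{t,i^\star}$.

The sample determines the set $S=\{i:W^i_1=\dots=W^i_n=1\}$. Its likelihood is the same for every $i^\star\in S$ and is zero otherwise, so the posterior of $i^\star$ is uniform on $S$. For any $h:\{\pm1\}^N\to\{\pm1\}$ and uniform $X$, Bessel's inequality gives $\sum_i(\mathbb E[h(X)X_i])^2\le1$. The posterior expected error of $h$ is thus at least $(1-|S|^{-1/2})/2$.

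Since $|S|-1$ is binomial with parameters $N-1$ and $\pi_n$, we have $\mathbb E|S|^{-1}\le1/(N\pi_n)$. By Jensen's inequality, some value of $i^\star$ gives expected error at least $1/2-(N\pi_n)^{-1/2}/2$.

The formula for $n^\star$ follows from the two parts, because $c$ is arbitrary and a learner may discard samples. ∎

## D Proofs from Section 4

### D.1 Proof of Proposition 4.1

Let $\nu=r+1$. Since $1/\nu<H$, we can fix $\theta,\gamma\in(0,1/4)$, an integer $p_0\ge2$ and $c_1>0$ such that
$$2^{1/p_0}(2^{1/\nu}+2\theta)2^{-H}+(2\gamma)^H\le1-c_1.\tag{D.1}$$
Let $p\ge p_0$ be an integer. Write $S_I=(\sum_{t\in I}g_i(Z_t))_{i\le N}$, and let $m(\ell)=(\mathbb E\|S_I\|_p^\nu)^{1/\nu}$ for an interval $I$ of length $\ell$. We show that
$$m(\ell)\le C_1^pN^{1/p}\psi(\ell),\tag{D.2}$$
where $C_1$ does not depend on $p$, $N$ or $\ell$. Taking $p=\max\{p_0,\lceil\sqrt{\log(2N)}\rceil\}$ then proves the proposition.

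For $\ell<2/\gamma$, (D.2) follows from $m(\ell)\le\ell N^{1/p}$. For larger $\ell$, split $I$ into end intervals $L,R$ of length $\ell'=\lfloor(1-\gamma)\ell/2\rfloor$ and a middle interval $I_0$. The length of $I_0$ lies in $[\gamma\ell,2\gamma\ell]$. Put $\eta=\theta^{p/2+\nu}$ and $\tau=\eta^{-1/2}\psi(\ell')$, and define
$$x=(|S_L|-\tau)_+,\qquad y=(|S_R|-\tau)_+.$$
By Chebyshev's inequality, each coordinate of $x$ or $y$ is nonzero with probability at most $\eta$.

Let $u=\|x\|_p$, $v=\|y\|_p$ and $\kappa=\sum_i(x_iy_i)^{p/2}/(uv)^{p/2}\in[0,1]$, with $\kappa=0$ if $uv=0$. Since $|S_I|\le x+y+|S_{I_0}|+2\tau$, Lemma B.1 gives
$$\|S_I\|_p\le2^{1/p}\big(\max(u,v)+\kappa^{2/p}\min(u,v)\big)+\|S_{I_0}\|_p+2\tau N^{1/p}.\tag{D.3}$$
The $L^\nu$ norm of $\max(u,v)$ is at most $2^{1/\nu}m(\ell')$. For the next term, considering the cases $\kappa\le\theta^{p/2}$ and $\kappa>\theta^{p/2}$ shows that
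$$\big(\kappa^{2/p}\min(u,v)\big)^\nu\le\theta^\nu u^\nu+\theta^{-p/2}\kappa\,(uv)^{\nu/2}.$$

Apply Lemma 3.1 to $U=u^{\nu/2}(x/u)^{p/2}$ and $V=v^{\nu/2}(y/v)^{p/2}$, read as zero when $u$ or $v$, respectively, vanishes. Their squared Euclidean norms are $u^\nu$ and $v^\nu$, both at most $(\ell N^{1/p})^\nu$. Using $\nu-r=1$, we obtain
$$\mathbb E\,\kappa(uv)^{\nu/2}\le\eta\,m(\ell')^\nu+8A\gamma^{-r}\ell N^{\nu/p}.$$
The $L^\nu$ norm of $\kappa^{2/p}\min(u,v)$ is therefore at most
$$2\theta\,m(\ell')+\big(8A\gamma^{-r}\theta^{-p/2}\big)^{1/\nu}N^{1/p}\ell^{1/\nu}.$$

Take $L^\nu$ norms in (D.3) and use $\ell^{1/\nu}\le\psi(\ell)$. For a constant $C_2$, this yields
$$m(\ell)\le2^{1/p}(2^{1/\nu}+2\theta)\,m(\ell')+m(|I_0|)+C_2^pN^{1/p}\psi(\ell).$$
We have $\psi(\ell')\le2^{-H}\psi(\ell)$ and $\psi(|I_0|)\le(2\gamma)^H\psi(\ell)$. By (D.1), strong induction on $\ell$ proves (D.2) with $C_1=\max\{2/\gamma,C_2/c_1\}$. ∎

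### D.2 Proof of Theorem 2

**The rate.** Put $b=(r-1)/(4(r+1))$ and $H=1/2-b$. Then $H>1/(r+1)$ and $2b\le1-1/r$. Suppose that $|g|\le1$ and $P|g|\le2^{1-j}$. Its covariance at lag $k\ge1$ is at most $\min\{2^{2-j},4Ak^{-r}\}$ in absolute value, and its variance is at most $2^{1-j}$. Summing over lags gives
$$\mathrm{Var}\sum_{t=1}^\ell g(Z_t)\le C\ell\,2^{-j(1-1/r)}\le C\ell\,2^{-2bj}.$$

Let $K=\lceil\log n\rceil$. Apply Proposition 4.1 to the functions $(g-Pg)/2$, with $\psi(\ell)=C2^{-bj}\sqrt\ell+\ell^H$. For $j\le K$ we have $n^{-b}\le2\cdot2^{-bj}$, so any $N$ such functions satisfy
$$\mathbb E\max_g|\mathbb G_ng|\le2^{-bj}\exp\big(C\sqrt{\log(2N)}\big).\tag{D.4}$$

Write $N_j=N_{[]}(2^{-j})$. For each $j$, assign each $f$ to one of $N_j$ brackets of size $2^{-j}$, with lower endpoint $l_jf$ and upper endpoint $u_jf$. We take $l_0f=0$ and $u_0f=1$. The differences $l_{j+1}f-l_jf$ range over at most $N_{j+1}^2$ functions, each with $L^1(P)$ norm at most $2^{1-j}$. Since $0\le f-l_Kf\le u_Kf-l_Kf$, we also have
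$$|\mathbb G_n(f-l_Kf)|\le|\mathbb G_n(u_Kf-l_Kf)|+\sqrt n\,2^{-K}.$$
Telescoping, applying (D.4) and enlarging $C$, we find that for all $k\le K$,
$$\mathbb E\sup_f|\mathbb G_n(f-l_kf)|\le\sum_{j=k}^K2^{-bj}\exp\big(C\sqrt{\log(2N_j)}\big).\tag{D.5}$$
The case $k=0$ is the stated bound.

**Weak convergence.** Choose $c$ with $C\sqrt c<b\ln2$. Under the entropy hypothesis, the series in (D.5) converges. The finite partitions $f\mapsto l_kf$ therefore have expected oscillation tending to zero as $k\to\infty$, uniformly over $n\ge2^k$.

For bounded functions and summable $\alpha(k)$, the finite-dimensional distributions of $\mathbb G_n$ converge to Gaussians (Ibragimov, 1962). These two properties imply weak convergence to a tight Gaussian limit (van der Vaart and Wellner, 1996, Theorems 1.5.4 and 1.5.6).

**The converse.** Use Proposition 3.3 with $s=r+1$. Take independent copies $W^{j,i}$ for $j\ge1$ and $i\le M_j:=\lceil2^{5sj^2}\rceil$. Independently, take i.i.d. variables $T_t$ with $\mathbb P(T_t=j)=2^{-j}$. By tensorization, the joint process is $(A,r)$-mixing.

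Let $\mathcal F$ consist of the functions $f_{j,i}=\mathbf 1\{T=j,\,W^{j,i}=1\}$. All those with $j>k$ lie in the single bracket $[0,\mathbf 1\{T>k\}]$. Hence $\log N_{[]}(2^{-k})=O(k^2)$.

Take $n=8^j$ and let $j\to\infty$. Then $M_j\pi_n\to\infty$, so with probability tending to one, some $W^{j,i}$ equals $1$ throughout the sample. The empirical mean of that $f_{j,i}$ is the frequency of the event $T_t=j$, which is $(1+o(1))2^{-j}$ in probability. Its true mean is $2^{-j-1}$. Thus $\sqrt n\,\Delta_n(\mathcal F)\ge2^{j/2-2}$ with probability tending to one. ∎

## E Proof of Theorem 3

### E.1 Correlations between Chains of Subspaces

**Lemma E.1.** *Let $(\sigma_e)$ be a finite family of independent uniform vectors in $\mathbb F_2^d$. Let $S_1\subset\dots\subset S_M$ and $T_1\subset\dots\subset T_M$ be sets of indices with $|S_i|=|T_i|=i$. Suppose that $|S_i\triangle T_j|\ge D$ whenever $S_i\cap T_j\ne\emptyset$. Put $U_i=\mathrm{span}(\sigma_e:e\in S_i)$ and $V_j=\mathrm{span}(\sigma_e:e\in T_j)$. Then the maximal correlation between $U=(U_i)_i$ and $V=(V_j)_j$ is at most $\lambda:=2M2^{-D/2}$.*

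*Proof.* Consider instead a uniformly random *linearly independent* family in $\mathbb F_2^{d'}$, and let $\rho_{d'}$ be the corresponding maximal correlation. Below, $o(1)$ refers to $d'\to\infty$. Projection onto the first $d$ coordinates maps spans to spans, and the projected family converges in law to $(\sigma_e)$ on a finite space. It therefore suffices to prove that $\limsup_{d'}\rho_{d'}\le\lambda$.

Let $\mathsf K$ be the Markov kernel that samples $V$ given $U$, and then a new $U'$ given $V$. It is reversible with respect to the uniform law $\pi$ on chains of subspaces of dimensions $1,\dots,M$. Its largest eigenvalue on mean-zero functions is $\rho_{d'}^2$.

Define the *level* of a nonzero vector $z$ in a chain as the index of the first subspace containing it, or $\infty$ if there is none. Given $U$, the vectors indexed by $S_M$ form a uniformly random basis adapted to $U$. If $z$ has level $i$, its coordinate vector is thus uniform among the $2^{i-1}$ vectors supported in $S_i$ but not in $S_{i-1}$, where $S_0=T_0=\emptyset$. Let $n_{ij}$ count those that are also supported in $T_j$ but not in $T_{j-1}$, and set
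$$Q_{ij}=n_{ij}2^{1-(i+j)/2}.$$
Since $n_{ij}\le2^{|S_i\cap T_j|}-1$, every entry of $Q$ is at most $2\cdot2^{-D/2}$. Hence $\|Q\|\le\lambda$.

In a step from $U$ to $V$, the level moves from $i$ to $j$ with probability $2^{(j-i)/2}Q_{ij}$. In a step from $V$ to $U'$, it moves from $j$ to $i'$ with probability $2^{(i'-j)/2}Q_{i'j}$. By symmetry, an infinite level becomes finite in either step with probability at most $2^M/(2^{d'}-2^M)=o(1)$.

Fix $t$, and let $U'\sim\mathsf K^t(U,\cdot)$. A vector of level $i$ in $U$ has finite level in $U'$ with probability at most
$$\sum_{i'}2^{(i'-i)/2}\big((QQ^\top)^t\big)_{ii'}+o(1)\le M2^{M/2}\lambda^{2t}+o(1).$$
By a union bound, $U'_M\cap U_M=\{0\}$ except with probability $M2^{3M/2}\lambda^{2t}+o(1)$.

The invertible linear maps that preserve $U$ also preserve $\mathsf K^t(U,\cdot)$, and they act transitively on the chains with $U'_M\cap U_M=\{0\}$. Conditionally on that event, $U'$ is therefore uniform on a set of $\pi$-measure $1-o(1)$. Evaluating a mean-zero eigenfunction where its modulus is largest gives
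$$\rho_{d'}^{2t}\le2\max_U\|\mathsf K^t(U,\cdot)-\pi\|_{\mathrm{TV}}\le2M2^{3M/2}\lambda^{2t}+o(1).$$
Let $d'\to\infty$, take $2t$-th roots, and let $t\to\infty$. ∎

### E.2 Proof of Proposition 5.1

**Construction.** Let $m=\lceil256(r+1)\rceil J$, where $J$ is the largest integer for which $m(J+2)\le d$. Put $M=m(J+1)$. Then $J$ and $m$ are both $\Theta(\sqrt d)$, and $d\ge M+m$.

For $0\le j\le J$, run an independent Poisson clock on $\mathbb R$ with rate $m2^{-j}/4$. Attach an independent uniform vector of $\mathbb F_2^d$ to each tick. A tick is *active* while it is among the $m$ most recent ticks of its clock, so exactly $M$ ticks are active at any time. Given the ticks and their vectors, draw the $X_t$, $t\in\mathbb Z$, independently. Each $X_t$ is uniform on the subspace orthogonal to all vectors active at time $t$. This process is stationary.

**The marginal and the span.** The law of $X_t$ is invariant under $\mathrm{GL}_d(\mathbb F_2)$, so it gives equal mass to all nonzero vectors. Its mass at zero lies between $2^{-d}$ and $2^{M-d}\le2^{-m}$. It is therefore within $2^{-m}$ of uniform.

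If $n\le2^J$, clock $J$ has fewer than $m/2$ ticks in $[1,n]$, except with probability $e^{-m/12}$. On that event, at least $m/2$ vectors stay active throughout $[1,n]$ and are orthogonal to the whole sample. An independent nonzero vector is orthogonal to all of them with probability at most $2^{-m/2}$. A fresh draw thus lies in the span of the sample with probability at most $e^{-m/12}+2^{-m/2}+2^{-m}$.

**Conditioning on the clocks.** Let $E_-$ be an event determined by $(X_t)_{t\le0}$, and let $E_+$ be determined by $(X_t)_{t\ge k}$. Since the attached vectors are i.i.d., $\mathbb P(E_-\mid\text{clocks})$ depends only on the ticks up to time $0$. Likewise, $\mathbb P(E_+\mid\text{clocks})$ depends only on the ticks after time $k$. These two random variables are independent, so
$$\mathrm{Cov}(\mathbf 1_{E_-},\mathbf 1_{E_+})=\mathbb E\,\mathrm{Cov}(\mathbf 1_{E_-},\mathbf 1_{E_+}\mid\text{clocks}).\tag{E.1}$$

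**Large lags.** The conditional covariance vanishes if every clock ticks at least $m$ times in $(0,k]$. For $k\ge4^J$ and large $d$, each of these counts has mean at least $m\sqrt k/4\ge2m$. A Chernoff bound gives
$$\alpha(k)\le(J+1)e^{-m\sqrt k/32}\le Ak^{-r}.$$

**Small lags.** By monotonicity, it remains to prove $\alpha(1)\le A4^{-rJ}$. Call the clocks *good* if, for each $j$, clock $j$ has

- fewer than $m$ ticks in $[\tfrac12-2^j,\tfrac12+2^j]$, and
- at least $m/32$ ticks in each of $(\tfrac12-2^{j-2},\tfrac12)$ and $(\tfrac12,\tfrac12+2^{j-2})$.

These counts have means $m/2$ and $m/16$. The clocks are therefore good except with probability $3(J+1)e^{-m/128}$.

Fix good clocks. Let $S_i$ be the $i$ oldest ticks active at time $0$. Among the ticks active at time $1$, let $T_{i'}$ be the $i'$ that expire last. Define $U$ and $V$ as in Lemma E.1.

At any time $t\le0$, the active set consists of some $S_i$, possibly empty, together with ticks that expire by time $0$. At any time $t\ge1$, it consists of some $T_{i'}$, possibly empty, together with ticks that occur after time $1$. Thus the past is a function of $U$ and auxiliary randomness, and the future is a function of $V$ and further auxiliary randomness. The two auxiliary parts are independent of each other and of $(U,V)$. By tensorization, the conditional maximal correlation between past and future is at most that between $U$ and $V$.

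We claim that $|S_i\triangle T_{i'}|\ge m/32$ whenever $S_i\cap T_{i'}\ne\emptyset$. Let $t_-\le0$ be the time of the latest tick in $S_i$, and let $t_+>1$ be the earliest expiry time in $T_{i'}$. Suppose that a given clock has $u$ ticks in $(t_-,0]$, $v$ ticks in $(1,t_+)$, and $\tau\ge u+v$ ticks in $(t_-,t_+)$. It contributes $(m-u)_+$ elements to $S_i$, $(m-v)_+$ to $T_{i'}$, and $(m-\tau)_+$ to their intersection. If $\tau<m$, it therefore contributes $2\tau-u-v\ge\tau$ elements to the symmetric difference.

It suffices to find a clock with $m/32\le\tau<m$. Let $w=t_+-t_-$.

- If $w\le2^J$, choose $j$ with $2^{j-1}<w\le2^j$. Goodness gives both inequalities for clock $j$.
- If $w>2^J$, every clock has $\tau\ge m/32$. Since the intersection is nonempty, some clock also has $\tau<m$.

This proves the claim. For large $d$, Lemma E.1, equation (E.1) and the choice of $m$ now give
$$\alpha(1)\le2M2^{-m/64}+3(J+1)e^{-m/128}\le A4^{-rJ}.\qquad∎$$

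### E.3 Completing the Proof

*Part 1.* We use the container lemma of Braverman et al. (2019), in the bracketing form used by Haghtalab et al. (2020). It states that, for every probability measure on $\mathbb R^d$, the class of halfspaces has $N_{[]}(\epsilon)\le(2d/\epsilon)^{O(d)}$.

With labels in $\{0,1\}$, a bracket $[l,u]$ for $h$ gives the bracket
$$\big[(1-y)l+y(1-u),\ (1-y)u+y(1-l)\big]$$
of the same size for its loss. Let $\mathcal G$ be the set of endpoints of a minimal cover of the loss class $\mathcal F$ by $(\epsilon/4)$-brackets. Then $\Delta_n(\mathcal F)\le\epsilon/4+\Delta_n(\mathcal G)$.

Put $H=1-1/a$, which exceeds $1/(r+1)$. For any $[0,1]$-valued function, a sum of $\ell$ consecutive terms has variance at most $\ell(1+8A\sum_{k<\ell}k^{-r})\le C\ell^{2H}$. Proposition 4.1 gives
$$\mathbb E\Delta_n(\mathcal G)\le n^{-1/a}\exp\big(C\sqrt{d\log(2d/\epsilon)}\big).$$
After enlarging the constant in the theorem, this is at most $\epsilon/4$. Hence ERM has expected excess error at most $\epsilon$.

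*Part 2.* Take the process from Proposition 5.1. Independently draw a uniform $\xi\in\mathbb F_2^d$, and set $Y_t=\langle\xi,X_t\rangle$. For each $\xi$, the labelled process is $(A,r)$-mixing. Given the sample, the label of any point outside its span is uniform. Some $\xi$ therefore gives the learner expected error at least $1/2-2^{-c\sqrt d}$.

It remains to exhibit a better halfspace. Identify $\mathbb F_2^d$ with $\{0,1\}^d\subset\mathbb R^d$. Under the uniform distribution, the integer $\sum_{i:\xi_i=1}x_i$ has a most likely value $k$, which has probability at least $1/(2\sqrt d)$. The parity is constant on this level set.

The halfspaces that threshold the sum at $k-\frac12$ and at $k+\frac12$ differ only on that set, so their errors differ by at least $1/(2\sqrt d)$. One of them, or its complement, has error at most $1/2-1/(4\sqrt d)$. Passing to the actual marginal changes this error by at most $2^{-c\sqrt d}$. For large $d$, the learner's expected excess error is thus at least
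$$\frac1{4\sqrt d}-2\cdot2^{-c\sqrt d}>\frac1{5\sqrt d}.\qquad∎$$
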